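# The Communication–Sample Trade-off for Nash Equilibrium Seeking in Strongly Monotone Heavy-Tailed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what communication is worth to $N$ players who seek the Nash equilibrium of a $\mu$-strongly monotone, Lipschitz game with scalar actions. Every one-dimensional projection of the joint gradient noise is assumed to have $\delta$-th moment at most $\nu^\delta$, where $1<\delta\le2$. Each player observes $T$ samples of its own partial gradient, and $B$ bits are broadcast in total. With $b=\min\{B+1,N\}$, we prove that the minimax distance to the equilibrium at failure probability $\gamma\le1/4$ is of order

$$\frac{\nu}{\mu}\sqrt{\frac Nb}\left(\frac{b+\ln(1/\gamma)}{T}\right)^{1-1/\delta}.$$

This holds for large $T$ whenever $B=0$ or $B\ge(\ln\ln(1/\gamma))^2$, with constants that depend only on $\delta$ and the condition number. At fixed confidence, communication therefore leaves the rate unchanged when $\delta=2$. When $\delta<2$, players who do not communicate need $N^{(2-\delta)/(2\delta-2)}$ times more samples in the worst case, and order $N$ bits are necessary and sufficient to remove this factor. The upper bound is attained by a median-of-means method that uses neither $\nu$ nor $\delta$. We also give a simple protocol in which the only message is a one-bit veto.

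## I. Introduction

A basic question about learning in games is how much the players must know about one another. For finite games, this question has led to impossibility theorems for uncoupled dynamics [1] and to communication lower bounds [2]. Strongly monotone games appear to be free of such obstacles. If the gradient noise has finite variance, stochastic gradient play reaches the statistically optimal rate at fixed confidence, although each player uses only its own partial gradient.

Gradient noise in games can, however, be heavy-tailed [3], and the existing remedies are of two kinds. The authors in [3], [4] clip the whole pseudo-gradient vector, which requires the players to share information in every round. The authors in [5] let each player clip its own gradient. Sun et al. [6] replace local clipping by a local median-of-means (MoM) estimate, which needs no threshold. They also add a local bias correction for asymmetric noise, and note that it does not improve their rate. It remains to be understood whether any local rule can match a joint one and, if not, how much the players need to share.

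The fully centralized problem is well understood. Under a bound on directional $\delta$-th moments, the optimal error for estimating a mean in $\mathbb R^N$ from $T\ge N$ samples is of order $((N+\ln(1/\gamma))/T)^{1-1/\delta}$ [7]. Corresponding results for convex optimization are given in [8], [9]. These methods inspect entire sample vectors. For finite variance, the authors in [10] show that one particular local rule, coordinate-wise MoM, is suboptimal at high confidence.

Communication bounds for data split by coordinates are known for correlations and covariances [11], [12]. One-bit mean estimation with a learner who sees no raw samples is studied in [13]. In those problems the target cannot be learned without messages. Here the players can converge in silence, and messages serve only to reduce the effect of the noise. To our knowledge, this trade-off has not been characterized before.

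The results, all for strongly monotone games under a directional moment bound, are as follows.

(1) For Lipschitz games, we give a clipping-free MoM method that attains the rate in the abstract, up to a term of order $1/T$, when $B=0$ or $B\ge(\ln\ln(1/\gamma))^2$. Its messages only tell the players which of their own blocks to average.

(2) We prove a matching lower bound for every $B\ge0$ and $T\ge\ln(1/\gamma)$. It allows unlimited memory, shared randomness, and bits chosen by a mediator who sees all samples. In particular, local MoM has the optimal order among all methods without communication, and for $\delta<2$ all such methods lose a power of $N$.

(3) We remove the mediator. The players run plain gradient play, and any player may veto the latest block of steps. Up to a term of order $T^{-1/2}$, this attains the same rate when $\ln^2(1/\gamma)\le B\le\min\{N,T\}$ and $B$ exceeds a polylogarithmic calibration cost.

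**Notations:** $\|\cdot\|$ is the Euclidean norm and $\Pi_\Omega$ is the projection onto $\Omega$. The median of an even number of values is the midpoint of the two central ones. $C$ denotes an absolute constant. $C_\kappa$ and $c_\delta$ denote positive constants that depend only on their subscripts. All three may change from line to line.

## II. Problem Formulation

Player $i\in\{1,\dots,N\}$ solves

$$\min_{x_i\in\Omega_i}J_i(x):=\mathbb E_\xi[f_i(x_i,x_{-i},\xi)].$$

Let $\Omega=\prod_i\Omega_i$, $F(x)=[\nabla_{x_i}J_i(x)]_{i=1}^N$ and $g(x,\xi)=[\nabla_{x_i}f_i(x,\xi)]_{i=1}^N$. The joint noise is $\epsilon(x,\xi)=g(x,\xi)-F(x)$.

**Assumption 1.** Each $\Omega_i$ is a nonempty compact interval. Each $J_i$ is continuously differentiable, and convex in $x_i$.

**Assumption 2.** On $\Omega$, the map $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and $\|F(x)\|\le G$. We write $\kappa=L/\mu$.

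There is then a unique Nash equilibrium $x^*$, and $F(x^*)^\top(x-x^*)\ge0$ on $\Omega$ [14]. Hence, for all $x\in\Omega$,

$$F(x)^\top(x-x^*)\ge\mu\|x-x^*\|^2,\qquad \|x-x^*\|\le G/\mu. \tag{1}$$

**Assumption 3.** There are $\delta\in(1,2]$ and $\nu>0$ such that, for every $x\in\Omega$ and every unit vector $u$,

$$\mathbb E[\epsilon(x,\xi)]=0,\qquad \mathbb E|u^\top\epsilon(x,\xi)|^\delta\le\nu^\delta .$$

**Remark 1.** Assumption 3 is the directional condition of [7]–[9]. It is stronger than the player-wise moment bound of [6], which implies it only with $\sqrt N\nu$ in place of $\nu$. A typical example is a price shock $\epsilon=V\zeta$, where $V$ is a common heavy-tailed volatility and $\zeta$ is an independent centered vector with identity covariance. One can then take $\nu^\delta=\mathbb E|V|^\delta$ for every $N$.

**Definition 1.** A $(T,B)$-protocol runs for $T$ rounds.

- In round $t$, the players choose $x_t\in\Omega$, an independent sample $\xi_t$ is drawn, and player $i$ observes only $g_i(x_t,\xi_t)$.
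- A mediator sees all actions and gradient samples. It broadcasts at most $B$ bits in total, at prescribed times.
- The actions and the output $\hat x_i$ of player $i$ are measurable functions of its own past observations, the bits broadcast so far, and a shared random seed.

The protocol may depend on $\Omega$ and on all numerical parameters.

A scheduled exchange of $B$ bits among the players is a special case, since the mediator can simulate it. Both algorithms of [6] are protocols with $B=0$. The players do not observe one another's actions, because a real-valued action could carry unlimited information.

Throughout, $0<\gamma\le1/4$. Let $\mathcal R(T,B,\gamma)$ be the infimum of all $\varepsilon$ for which some protocol guarantees $\mathbb P(\|\hat x-x^*\|>\varepsilon)\le\gamma$ in every game satisfying Assumptions 1–3. Define

$$\Lambda=\ln\frac1\gamma,\qquad b=\min\{B+1,N\},\qquad \Phi=\frac\nu\mu\sqrt{\frac Nb}\left(\frac{b+\Lambda}{T}\right)^{1-1/\delta}.$$

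## III. Median-of-Means Nash Equilibrium Seeking with Public Bits

### A. Algorithm Design

The algorithm starts at any $x\in\Omega$ and proceeds in stages. A stage with integer parameters $(K,s,q,B')$ has four steps.

**Step 1: Sample collection and block averaging.** The players hold $x$ fixed for $K$ blocks of $s$ rounds. Let $Y_1,\dots,Y_K\in\mathbb R^N$ be the block means of $g$. Player $i$ knows their $i$-th entries.

**Step 2: Block selection.** This step is skipped if $q=0$. Otherwise, the seed supplies a fresh list of $2^{B'}$ independent uniform tuples from $\{1,\dots,K\}^q$. The mediator computes the least-norm minimizer $\hat c$ of

$$c\mapsto\sup_{\|u\|=1}\left|u^\top c-\operatorname{median}\{u^\top Y_1,\dots,u^\top Y_K\}\right|.$$

It broadcasts the position of the listed tuple $(k_1,\dots,k_q)$ whose average $\frac1q\sum_lY_{k_l}$ is closest to $\hat c$.

**Step 3: Local aggregation.** If $q\ge1$, player $i$ sets $\hat g_i=\frac1q\sum_lY_{k_l,i}$. If $q=0$, it sets $\hat g_i=\operatorname{median}\{Y_{1,i},\dots,Y_{K,i}\}$, which is the estimator of [6].

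**Step 4: Action update.** Player $i$ sets $x_i\leftarrow\Pi_{\Omega_i}[x_i-(\mu/L^2)\hat g_i]$.

### B. Key Lemmas

The first lemma collects two known moment bounds.

**Lemma 1.** Let $1\le p\le2$.

(a) ([15]) Real martingale differences satisfy $\mathbb E|\sum_tX_t|^p\le2\sum_t\mathbb E|X_t|^p$.

(b) (cf. [7, Lemma 4.1]) If $Y\in\mathbb R^N$ satisfies $\mathbb E|u^\top Y|^p\le v^p$ for all unit $u$, then $\mathbb E\|Y\|^p\le(2\sqrt Nv)^p$.

*Proof of (b).* For an independent standard Gaussian vector $w$, we have $\mathbb E|w_1|^p\,\mathbb E\|Y\|^p=\mathbb E|w^\top Y|^p\le v^pN^{p/2}$. Moreover, $\mathbb E|w_1|^p\ge2^{-p}$. ∎

The next lemma shows that naming $q$ blocks divides the error bound by $\sqrt q$. It combines the directional median of Lugosi and Mendelson [16], a coordinate-median argument in the spirit of Minsker [17], and Maurey's sampling argument [18].

**Lemma 2 (Error of One Stage).** Let Assumption 3 hold and $0\le q\le\min\{K,N\}$. Then

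$$\|\hat g-F(x)\|\le C\nu\sqrt{\frac{N}{\max\{1,q\}}}\;s^{1/\delta-1}$$

except with probability at most $2e^{-K/60}+\exp(-2^{B'-q-1})$. The second term is absent if $q=0$.

*Proof.* See Appendix A.

### C. Convergence Rate

Let $\varrho=1-1/(2\kappa^2)$. For $j\ge0$, set

$$w_j=(1-\sqrt\varrho)\varrho^{j/2},\qquad \Lambda_j=\Lambda+j+2,\qquad K_j=\lceil60(b+\Lambda_j)\rceil,$$

$$s_j=\lfloor w_jT/K_j\rfloor,\qquad B_j=\lfloor w_jB\rfloor,\qquad q_j=\max\bigl\{0,\min\{b,\,B_j-\lceil\log_2(2\Lambda_j)\rceil\}\bigr\}.$$

Let $j_0$ be the first index with $s_{j_0}=0$. Run the stages $(K_j,s_j,q_j,B_j)$ in the order $j=j_0-1,\dots,0$, and output the last action profile. Since $\sum_jw_j=1$, this is a $(T,B)$-protocol.

**Theorem 1 (Upper Bound).** Let Assumptions 1–3 hold, and suppose that $B=0$ or $B\ge\ln^2\Lambda$. With probability at least $1-\gamma$,

$$\|\hat x-x^*\|\le C_\kappa\left(\Phi+\frac{G(b+\Lambda)}{\mu T}\right).$$

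*Proof.* See Appendix B.

**Remark 2.** The algorithm uses none of $\nu$, $\delta$ and $G$. Step 2 is not claimed to be computationally efficient. Section V gives an inexpensive alternative.

## IV. A Lower Bound for All Protocols

### A. Construction of the Games

The usual heavy-tailed lower bound hides the mean in one rare large value [19]. It cannot simply be repeated for every player. Whether these rare values occur together or independently, the directional moment grows with $N$ when $\delta<2$.

We instead use a chain of values with alternating signs. Neighboring values can be paired into centered shocks in two ways, and the two pairings look almost identical to a single player. Because the shocks are centered and conditionally independent, many players can receive them at once without increasing any directional moment.

Assume $T\ge\Lambda$, and fix the following parameters.

- Let $r=\min\{16(B+1),N\}$. Form $r$ groups of $\lfloor N/r\rfloor$ players. These players are called active, and there are at least $N/2$ of them.
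- Let $p=1/(2T)$, and let $m$ be the largest odd integer with $p2^m\le1$. Thus $p2^m>1/4$.
- Let $h=0$ if $\Lambda<24r$. Otherwise, let $h\ge1$ be the largest integer with $12r2^h\le\Lambda$.

These choices give

$$b\le r\le16b,\qquad p2^h\le1,\qquad r2^h\ge(b+\Lambda)/25. \tag{2}$$

With $A=17+(1-2^{1-\delta})^{-1}$, define $a>0$, the chain $v_0,\dots,v_m$ and the gap $\Delta$ by

$$A\,r^{1-\delta/2}\,p\,a^\delta\,2^{-h(\delta-1)}=\nu^\delta,\qquad v_j=a(-1/2)^j,\qquad \Delta=pa/6. \tag{3}$$

Each active player has a hidden bit $\theta_i$. In each round, each group independently draws a state $S\in\{0,\dots,m-1\}\cup\{\varnothing\}$ with

$$\mathbb P(S=j)=\pi_j:=p2^j\min\{1,4^{j-h}\}.$$

The remaining probability goes to $\varnothing$. Given the states, the active players receive independent variables $Z_i$ with the following law.

- If the state of the player's group is $j$ and $j\equiv\theta_i\pmod 2$, put mass $1/6$ at $v_j$ and mass $1/3$ at $v_{j+1}$.
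- If $\theta_i=1$, then in every state also put mass $p2^m/6$ at $v_m$.
- Put all remaining mass at $0$.

Inactive players have $Z_i=0$ and $\theta_i=0$. The game is

$$f_i(x,Z)=\frac\mu2x_i^2+Z_ix_i,\qquad \Omega_i=[0,\nu/\mu]. \tag{4}$$

### B. Key Lemma

**Lemma 3.**

(a) For every $\theta$, game (4) satisfies Assumptions 1–3 with $L=\mu$ and $G=\sqrt N\nu$. Its equilibrium is $x^*=\Delta\theta/\mu$.

(b) Replace $\pi_j$ by $\tilde\pi_j=p2^j$, keeping the values $v_j$ unchanged. Then the laws of an active player's $Z_i$ under $\theta_i=0$ and $\theta_i=1$ are at total variation distance $p/6$.

*Proof.* See Appendix C.

### C. Minimax Rate

**Theorem 2 (Lower Bound).** Let $1<\delta\le2$, $B\ge0$ and $T\ge\Lambda$. For every $(T,B)$-protocol, there is a game of the form (4) in which

$$\mathbb P\bigl(\|\hat x-x^*\|\ge c_\delta\Phi\bigr)>\gamma .$$

*Proof.* See Appendix D.

**Corollary 1 (Communication–Sample Trade-off).** Let $L\ge\mu$ and $G\ge\sqrt N\nu$. Suppose that $B=0$ or $B\ge\ln^2\Lambda$, and that $T\ge(b+\Lambda)\bigl(G\sqrt b/(\nu\sqrt N)\bigr)^\delta$. Then

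$$c_\delta\Phi\le\mathcal R(T,B,\gamma)\le C_\kappa\Phi .$$

*Proof.* The condition on $T$ gives $T\ge\Lambda$ and $G(b+\Lambda)/(\mu T)\le\Phi$. Apply Theorems 1 and 2. ∎

For $\gamma=1/4$, the corollary covers every $B\ge0$. The worst-case number of samples per player needed for a sufficiently small error $\varepsilon$ is then of order

$$N\left(\frac Nb\right)^{\frac{2-\delta}{2(\delta-1)}}\left(\frac{\nu}{\mu\varepsilon}\right)^{\frac{\delta}{\delta-1}} .$$

Table I lists the resulting dependence on $N$.

**Table I.** Dependence of the minimax sample complexity on $N$ at $\gamma=1/4$.

| $\delta$ | $B=0$ | $B=\lceil\sqrt N\rceil$ | $B\ge N$ |
|---|---|---|---|
| $2$ | $N$ | $N$ | $N$ |
| $3/2$ | $N^{3/2}$ | $N^{5/4}$ | $N$ |
| $4/3$ | $N^{2}$ | $N^{3/2}$ | $N$ |
| $6/5$ | $N^{3}$ | $N^{2}$ | $N$ |

**Remark 3.** For $B=0$, the estimator of [6] is minimax optimal when run with the schedule of Section III-C. No local bias correction or clipping rule can improve its worst-case order. For $B\ge N$, Theorem 2 recovers the heavy-tail terms of the centralized lower bound in [7]. The ratio of $\Phi$ to its centralized value is at least $(N/b)^{1/\delta-1/2}$, so for $\delta<2$ the centralized rate requires $b$ of order $N$.

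**Remark 4.** Theorem 2 is a worst-case statement, and its games are coupled only through the noise. In a particular game with coupled costs, the players might also signal through their actions. For $0<B<\ln^2\Lambda$, the protocol with $B=0$ is within a further factor $1+\ln\Lambda$ of the lower bound. We do not determine the exact order in that range.

## V. Replacing the Mediator by a Veto

### A. Algorithm Design

The next protocol needs only a shared channel that reveals whether at least one player has objected. It uses $K$ blocks of $s=\lfloor T/K\rfloor$ rounds and one public bit per block. The players keep a common clock $n$, initially $1$, and a common level $\lambda_k$, initially $\lambda_1>0$. Let $\ell=\lceil\ln(3K/\gamma)\rceil$. Block $k$ has three steps.

**Step 1: Gradient play.** Each player saves $(x_i,n)$. For $s$ rounds, it observes $g_i$ and updates

$$x_i\leftarrow\Pi_{\Omega_i}[x_i-g_i/(\mu n)],\qquad n\leftarrow n+1.$$

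Let $Q_{i,k}$ be the sum of its $s$ values of $g_i^2$.

**Step 2: Veto.** Player $i$ objects with probability $1-\exp(-Q_{i,k}/\lambda_k)$, independently of the others.

**Step 3: Acceptance or rollback.** If anyone objects, all players restore $(x_i,n)$ and set $\lambda_{k+1}=2^{1/\ell}\lambda_k$. Otherwise the block is accepted, and $\lambda_{k+1}=2^{-1/\ell}\lambda_k$.

The output $\hat x$ is the profile after block $K$.

Given the samples, a block is accepted with probability $\exp(-\sum_iQ_{i,k}/\lambda_k)$. Independent local decisions thus test the joint gradient norm, which no player knows. Rejection of large gradient vectors by a central learner is used in [9]. The update of $\lambda_k$ is the up-and-down rule of Dixon and Mood [20] for tracking a median.

### B. Convergence Rate for the Veto Protocol

**Theorem 3.** Let Assumptions 1–3 hold, let $K\le T$, and put $\tau=2\sqrt N\nu s^{1/\delta}+G\sqrt s$. Suppose that

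$$0<\lambda_1\le16\tau^2,\qquad K\ge2\ell\log_2(64\tau^2/\lambda_1). \tag{5}$$

Then, with probability at least $1-\gamma$,

$$\|\hat x-x^*\|\le\frac C\mu\left[\nu\Bigl(\frac KT\Bigr)^{1-1/\delta}+\Bigl(1+\frac{\Lambda}{\sqrt K}\Bigr)\left(\nu\sqrt{\frac NK}\Bigl(\frac KT\Bigr)^{1-1/\delta}+\frac G{\sqrt T}\right)\right].$$

In particular, if also $K=B$ and $\Lambda^2\le B\le N$, the error is at most $C\bigl(\Phi+G/(\mu\sqrt T)\bigr)$.

*Proof.* See Appendix E.

**Remark 5.** The constant does not depend on $\kappa$ or $\delta$. With $\lambda_1=sG^2$, the protocol uses neither $\nu$ nor $\delta$, and (5) holds once $K\ge4\ell\log_2(8+16\nu\sqrt{NT}/G)$. If $\nu$ and $\delta$ are known, the choice $\lambda_1=16\tau^2$ reduces (5) to $K\ge4\ell$.

## VI. Conclusions

For strongly monotone Lipschitz games with bounded directional $\delta$-th moments, we determined the large-sample minimax error as a function of the numbers of players, samples and public bits, and of the confidence level. The range $0<B<(\ln\ln(1/\gamma))^2$ is the only exception. Local MoM is optimal in order for players who do not communicate. When $\delta<2$, it nevertheless loses a power of $N$, which order $N$ public bits recover. The results are theoretical, and no simulations are reported. It remains open to settle the exceptional range and to attain the full confidence dependence efficiently without a mediator.

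## Appendix

### A. Proof of Lemma 2

Write $F=F(x)$ and $\sigma=2\nu s^{1/\delta-1}$. By Lemma 1, $\mathbb E|u^\top(Y_k-F)|\le\sigma$ for every unit $u$, and $\mathbb E\|Y_k-F\|\le2\sqrt N\sigma$. Put

$$R_0=64\sqrt N\sigma,\qquad R_1=32\bigl(\sigma+2R_0/\sqrt K\bigr).$$

Call block $k$ *near* if $\|Y_k-F\|\le R_0$. A block fails to be near with probability at most $1/32$. By Hoeffding's inequality, at least $7K/8$ blocks are near, except with probability $e^{-2K(3/32)^2}\le e^{-K/60}$.

Let $\tilde Y_k=(Y_k-F)\mathbf 1\{k\text{ is near}\}$ and

$$\Psi=\sup_{\|u\|=1}\frac1K\sum_k\min\{1,|u^\top\tilde Y_k|/R_1\}.$$

Symmetrization and contraction [21, Ch. 11], with independent random signs $\chi_k$, give

$$\mathbb E\Psi\le\frac{\sigma}{R_1}+\frac{2}{KR_1}\mathbb E\Bigl\|\sum_k\chi_k\tilde Y_k\Bigr\|\le\frac{\sigma+2R_0/\sqrt K}{R_1}=\frac1{32}.$$

By the bounded differences inequality, $\Psi\le1/8$ except with probability $e^{-K/60}$. Assume from now on that both events hold. Then

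$$\text{for every unit }u,\text{ at least }3K/4\text{ near blocks satisfy }|u^\top(Y_k-F)|\le R_1. \tag{6}$$

*Case $q=0$.* For each $i$, at least $K/2$ blocks satisfy $|Y_{k,i}-F_i|\ge|\hat g_i-F_i|$. At least $3K/8$ of them are near. Summing over $i$ gives

$$\frac{3K}8\|\hat g-F\|^2\le\sum_{k\text{ near}}\|Y_k-F\|^2\le KR_0^2,$$

which proves the claim.

*Case $q\ge1$.* By (6), the objective in Step 2 is at most $R_1$ at $F$, and hence also at $\hat c$. Therefore $\|\hat c-F\|\le2R_1$.

Consider the probability vectors $w$ that are supported on near blocks and have all entries at most $2/K$. Their means $\sum_kw_kY_k$ form a nonempty compact convex set. If its distance from $F$ exceeded $R_1$, some unit $u$ would satisfy $u^\top(y-F)>R_1$ for all $y$ in the set. Uniform weights on the blocks in (6) rule this out. Hence some such $w$ has a mean $\bar y$ with $\|\bar y-F\|\le R_1$.

The average of $q$ blocks drawn independently from $w$ has mean squared distance at most $R_0^2/q$ from $\bar y$. It is therefore within $2R_0/\sqrt q$ of $\bar y$ with probability at least $1/2$. Since $w_k\le2/K$, a uniform tuple has this property with probability at least $2^{-q-1}$.

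The list is independent of the blocks, so it contains such a tuple except with probability $\exp(-2^{B'-q-1})$. The average of that tuple is within $3R_1+2R_0/\sqrt q$ of $\hat c$, and so is $\hat g$. Thus

$$\|\hat g-F\|\le5R_1+2R_0/\sqrt q\le C\sigma\sqrt{N/q},$$

where the last step uses $q\le\min\{K,N\}$. ∎

### B. Proof of Theorem 1

We have $q_j\le b\le\min\{K_j,N\}$. If $q_j\ge1$, then $2^{B_j-q_j-1}\ge\Lambda_j$. Conditionally on the earlier stages, the bound of Lemma 2 therefore fails in stage $j$ with probability at most $3e^{-\Lambda_j}$. These probabilities sum to less than $\gamma$. Assume that no stage fails.

We first show that

$$\max\{1,q_j\}^{-1/2}\le\frac{C(j+1)}{w_j\sqrt b}. \tag{7}$$

This is immediate for $B=0$. Otherwise $B\ge\max\{1,\ln^2\Lambda\}$, so $b\le2B$ and

$$l_j:=\lceil\log_2(2\Lambda_j)\rceil+1\le C(j+1)\sqrt B.$$

If $w_jB\ge2l_j$, then $q_j\ge\min\{b,w_jB/2\}\ge w_jb/4$, which gives (7). If $w_jB<2l_j$, then $w_j\sqrt b\le C(j+1)$, which also gives (7).

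For $j<j_0$, we have $s_j\ge w_jT/(2K_j)$. For every $j$, we have $K_j\le C(j+1)(b+\Lambda)$. Since $1-1/\delta\le1/2$, Lemma 2 and (7) bound the gradient error $e_j$ of stage $j$ by

$$\|e_j\|\le C(j+1)^{3/2}w_j^{-3/2}\mu\Phi .$$

The equilibrium satisfies $x^*=\Pi_\Omega[x^*-(\mu/L^2)F(x^*)]$. By Assumption 2, the map $x\mapsto x-(\mu/L^2)F(x)$ is Lipschitz with constant $\sqrt{1-\kappa^{-2}}\le\varrho$. The profile $x^+$ after stage $j$ thus satisfies $\|x^+-x^*\|\le\varrho\|x-x^*\|+\|e_j\|/\mu$. Unrolling this inequality and using (1),

$$\|\hat x-x^*\|\le\varrho^{j_0}\frac G\mu+C_\kappa\Phi\sum_{j\ge0}(j+1)^{3/2}\varrho^{j/4}\le\varrho^{j_0}\frac G\mu+C_\kappa\Phi .$$

Finally, $s_{j_0}=0$ means that $w_{j_0}T<K_{j_0}$. Hence

$$\varrho^{j_0}\le C_\kappa(j_0+1)\varrho^{j_0/2}\,\frac{b+\Lambda}T\le C_\kappa\frac{b+\Lambda}{T}.\qquad∎$$

### C. Proof of Lemma 3

(a) We have $v_j/6+v_{j+1}/3=0$. Since $m$ is odd, $p2^mv_m/6=-\Delta$. Thus, *in every state*, the conditional mean of $Z_i$ is $-\theta_i\Delta$. It follows that $F(x)=\mu x-\Delta\theta$. Solving (3) gives

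$$\Delta=\frac{\nu}{6A^{1/\delta}}\,r^{1/2-1/\delta}(p2^h)^{1-1/\delta}=\frac{\nu}{6A^{1/\delta}\sqrt r}\left(\frac{r2^h}{2T}\right)^{1-1/\delta}. \tag{8}$$

By (2), $\Delta\le\nu$. Hence $x^*=\Delta\theta/\mu$ lies in $\Omega$, and $|F_i|\le\nu$ on $\Omega$. This proves Assumptions 1 and 2.

For Assumption 3, fix a unit vector $u$. Let $u_{(k)}$ be its restriction to group $k$, let $S_k$ be the state of that group, and set $v_\varnothing=0$. Given the states, the entries of $\epsilon=Z+\Delta\theta$ are independent and centered, so

$$\mathbb E[(u^\top\epsilon)^2\mid S_1,\dots,S_r]\le\sum_{k=1}^r\|u_{(k)}\|^2v_{S_k}^2+v_m^2 .$$

Apply Jensen's inequality, the subadditivity of $t\mapsto t^{\delta/2}$, and $\sum_k\|u_{(k)}\|^\delta\le r^{1-\delta/2}$. This gives

$$\mathbb E|u^\top\epsilon|^\delta\le r^{1-\delta/2}\sum_j\pi_j|v_j|^\delta+|v_m|^\delta .$$

The sum satisfies

$$\sum_j\pi_j|v_j|^\delta\le pa^\delta\Bigl(4^{-h}\sum_{j<h}2^{(3-\delta)j}+\sum_{j\ge h}2^{-(\delta-1)j}\Bigr)\le pa^\delta2^{-h(\delta-1)}\Bigl(1+\frac1{1-2^{1-\delta}}\Bigr).$$

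Since $p2^m>1/4$ and $p\le2^{-h}$, we also have $|v_m|^\delta\le(4pa)^\delta\le16pa^\delta2^{-h(\delta-1)}$. By (3), $\mathbb E|u^\top\epsilon|^\delta\le\nu^\delta$.

(b) Under $\tilde\pi$, a state $j\equiv\theta_i$ contributes mass $p2^j/6$ at $v_j$ and mass $p2^{j+1}/6$ at $v_{j+1}$.

For $\theta_i=0$, the pairs $(0,1),(2,3),\dots,(m-1,m)$ cover each index $0,\dots,m$ once. For $\theta_i=1$, the pairs $(1,2),\dots,(m-2,m-1)$ and the additional mass at $v_m$ cover each index $1,\dots,m$ once.

Both laws therefore give mass $p2^j/6$ to $v_j$ for $1\le j\le m$. They differ only in whether mass $p/6$ is placed at $v_0$ or at $0$. ∎

### D. Proof of Theorem 2

As in Assouad's method [22], draw the bits of the active players independently and uniformly. Let $\mathbb P$ be the joint law of these bits, the seed, the states and the variables $Z_{i,t}$. Let $\tilde{\mathbb P}$ be the same law with $\tilde\pi$ in place of $\pi$. The law $\tilde{\mathbb P}$ is auxiliary and need not satisfy Assumption 3.

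Define the guess $\hat\theta_i=\mathbf 1\{\hat x_i>\Delta/(2\mu)\}$. Let $E$ be the event that at least a quarter of the active players guess incorrectly. On $E$, (2) and (8) give

$$\|\hat x-x^*\|\ge\frac{\Delta}{2\mu}\sqrt{\frac N8}\ge c_\delta\Phi .$$

It suffices to prove $\mathbb P(E)>\gamma$, because the same inequality then holds for some fixed $\theta$.

By Lemma 3(b), under $\tilde{\mathbb P}$ the two laws of $(Z_{i,t})_{t\le T}$ are at total variation distance at most $Tp/6=1/12$. Any guess of $\theta_i$ based on this sequence is thus wrong with probability at least $11/24$. We claim that

$$\tilde{\mathbb P}(E)\ge5/18. \tag{9}$$

*Case $r=16(B+1)$.* Fix the seed and a string $y\in\{0,1\}^B$. Run the players' rules with $y$ in place of the broadcast. Player $i$ observes $\mu x_{i,t}+Z_{i,t}$, so by induction its output in this run depends only on $(Z_{i,t})_{t\le T}$.

The fractions of wrong guesses in the $r$ groups are therefore independent. Each lies in $[0,1]$ and has mean at least $11/24$. By Hoeffding's inequality, their average is below $1/4$ with probability at most

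$$e^{-2r(5/24)^2}\le4^{-(B+1)}.$$

The actual run coincides with one of these $2^B$ runs. A union bound gives $\tilde{\mathbb P}(E)\ge3/4$.

*Case $r=N$.* Each group is a single player, so the pairs $(\theta_i,(Z_{i,t})_{t\le T})$ are independent over $i$. Every output is a function of the seed and of all the $Z$ variables. Conditioning on the seed and the other players' variables shows that each guess is still wrong with probability at least $11/24$. Hence $11/24\le1/4+(3/4)\tilde{\mathbb P}(E)$, which is (9).

If $h=0$, then $\mathbb P=\tilde{\mathbb P}$, and $5/18>\gamma$ completes the proof.

Let $h\ge1$, so that $\Lambda\ge24$. The two laws differ only in the distribution of the $rT$ independent states. The state $\varnothing$ is no more likely under $\tilde\pi$ than under $\pi$, so its term in the divergence is nonpositive. Thus

$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le rT\sum_{j<h}p2^j(h-j)\ln4\le r2^h\ln4\le\Lambda/8 .$$

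Data processing gives $\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\ge\tilde{\mathbb P}(E)\ln(1/\mathbb P(E))-\ln2$. Together with (9), this yields

$$\ln\frac1{\mathbb P(E)}\le4\Bigl(\frac\Lambda8+\ln2\Bigr)<\Lambda .$$

Hence $\mathbb P(E)>\gamma$. ∎

### E. Proof of Theorem 3

Let $Q_k=\sum_iQ_{i,k}$ and $\omega=8\tau$. Write $\mathbb E_k$ for expectation given the history before block $k$. Sums over $t$ run over the rounds of that block.

*1) The level stays bounded.* We have $\sqrt{Q_k}\le(\sum_t\|\epsilon_t\|^\delta)^{1/\delta}+G\sqrt s$. Lemma 1(b) then gives $\mathbb E_k\sqrt{Q_k}\le\tau$. Whenever $\lambda_k\ge16\tau^2$, the probability of a veto is

$$\mathbb E_k[1-e^{-Q_k/\lambda_k}]\le\mathbb E_k\sqrt{Q_k/\lambda_k}\le1/4 .$$

Fix a block $j$, and let $D$ be the running number of vetoed minus accepted blocks from block $j$ onward. Stop this count when the level is first below $16\tau^2$. Then $3^D$ is a nonnegative supermartingale, so $D$ reaches $\ell$ with probability at most $3^{-\ell}\le\gamma/(3K)$.

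Suppose that $\lambda_k>\omega^2$ for some $k\le K+1$. Let $j<k$ be the last earlier index with $\lambda_j\le32\tau^2$. From $j$ to $k$ the level stays above $16\tau^2$ and more than doubles, so the count started at $j$ reaches $\ell$. A union bound over $j$ shows that, except with probability $\gamma/3$,

$$\lambda_k\le\omega^2\quad\text{for all }k\le K+1. \tag{10}$$

On this event, (5) shows that vetoed minus accepted blocks number $\ell\log_2(\lambda_{K+1}/\lambda_1)\le K/2$. Thus at least $K/4$ blocks are accepted.

*2) A pathwise inequality.* Consider a gradient step at clock $n$. Put $e=x-x^*$ and $z=\mu(n-1)e$, and let $z^+$ be the value of $z$ after the step. By (1) and the nonexpansiveness of the projection,

$$\begin{aligned}\|z^+\|^2&\le\mu^2(n^2-2n)\|e\|^2-2\mu n\,\epsilon^\top e+\|g\|^2\\&=\|z\|^2-2\epsilon^\top z-\mu^2\|e\|^2-2\mu\,\epsilon^\top e+\|g\|^2\\&\le\|z\|^2-2\epsilon^\top z+\|\epsilon\|^2+\|g\|^2 .\end{aligned}$$

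Let $\psi(z)=\sqrt{K\omega^2+\|z\|^2}$ and $X=-\epsilon^\top z/\psi(z)$. Concavity of the square root gives

$$\psi(z^+)\le\psi(z)+X+\frac{\|\epsilon\|^2+\|g\|^2}{2\omega\sqrt K}.$$

Let $M_k=\sum_tX_t$. Let $I_k$ indicate that block $k$ is accepted and $\lambda_k\le\omega^2$. Initially $z=0$, and a veto restores $z$. Moreover, $\sum_t\|\epsilon_t\|^2\le2Q_k+2\tau^2$. On the event (10), summing over the accepted blocks therefore gives

$$\frac{\mu Ks}4\|\hat x-x^*\|\le\omega\sqrt K+\sum_kI_kM_k+\frac{3\sum_kI_kQ_k+2K\tau^2}{2\omega\sqrt K}. \tag{11}$$

*3) The quadratic term.* Given the history and the samples of block $k$, the probability that $I_k=1$ is at most $W_k:=e^{-Q_k/\omega^2}$. Hence $\mathbb E_ke^{I_kQ_k/\omega^2}\le2$. Condition (5) implies $K\ge4\ell$. By Markov's inequality, except with probability $\gamma/3$,

$$\sum_kI_kQ_k\le\omega^2\bigl(K\ln2+\ln(3/\gamma)\bigr)\le K\omega^2. \tag{12}$$

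*4) The linear term.* Since $\|z\|\le\psi(z)$, the $X_t$ are martingale differences with conditional $\delta$-th moments at most $\nu^\delta$. Put

$$\eta=\frac1{2\omega},\qquad \beta=\eta\nu s^{1/\delta}\le1,\qquad U=\eta^2\sum_tX_t^2,\qquad H=e^{\eta M_k-U}.$$

Lemma 1(a) gives $\mathbb E_k|\eta M_k|\le2\beta$. Since $\sqrt U\le\eta(\sum_t|X_t|^\delta)^{1/\delta}$, we also have $\mathbb E_k\sqrt U\le\beta$.

For all real $y$,

$$e^{y-y^2}\le1+y+|y|^\delta.$$

For $y\ge0$, this follows from $\ln(1+y)\ge y-y^2$. For $-1\le y\le0$, it follows from $e^y\le1+y+y^2/2$. For $y<-1$, the right side is at least $1$.

Applying this inequality round by round gives $\mathbb E_kH\le e^{\beta^\delta}\le1+2\beta$. Moreover, $(1-H)_+\le\min\{1,|\eta M_k|+U\}\le|\eta M_k|+\sqrt U$. Consequently,

$$\mathbb E_k(H-1)_+=\mathbb E_kH-1+\mathbb E_k(1-H)_+\le5\beta .$$

Next, $U\le\eta^2(2Q_k+2\tau^2)=Q_k/(2\omega^2)+1/128$, so $W_ke^U\le2$. It follows that

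$$W_k(e^{\eta M_k}-1)_+\le W_ke^U\bigl[(H-1)_++1-e^{-U}\bigr]\le2(H-1)_++2\sqrt U .$$

Therefore $\mathbb E_ke^{\eta I_kM_k}\le1+12\beta$. By Markov's inequality, except with probability $\gamma/3$,

$$\sum_kI_kM_k\le12K\nu s^{1/\delta}+2\omega\ln(3/\gamma). \tag{13}$$

*5) Conclusion.* With probability at least $1-\gamma$, the bounds (10), (12) and (13) all hold. Then (11) gives

$$\frac{\mu Ks}{4}\|\hat x-x^*\|\le12K\nu s^{1/\delta}+3\omega\sqrt K+2\omega\ln(3/\gamma).$$

Substituting $\omega=16\sqrt N\nu s^{1/\delta}+8G\sqrt s$, and using $s\ge T/(2K)$ and $\ln(3/\gamma)\le2\Lambda$, proves the first bound. If $K=B$ and $\Lambda^2\le B\le N$, then $\Lambda/\sqrt K\le1$, $N/K\ge1$ and $K\le b\le2K$, which gives the second. ∎
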